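# THE BOUNDARY VARIANCE OF LEAST SQUARES REGRESSION ON NESTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

> A regression function on $[0,1]$ is fitted by least squares on an $m$-dimensional space of continuous functions, under a uniform asymptotic design. We ask how small the largest pointwise variance can be, for a given worst case $L_2$ bias over functions with $r$ square integrable derivatives and no boundary conditions. The sample size and then $m$ tend to infinity, and the variance is expressed as a multiple of the least average variance compatible with the bias. For nested spaces the smallest possible multiple lies between $2r-2.4$ and $2r$, for every $r$. Without nesting it is $2r-2\log r+O(1)$ as $r\to\infty$. We also give a lower bound on the endpoint variance of derivative estimates, and show that if the variance is uniformly of the order of its average, then the bias efficiencies are summable over $r$.

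*AMS subject classifications.* Primary 62G08; secondary 62J05, 41A46.

*Key words and phrases.* Series regression, boundary effects, nested models, bias–variance tradeoff, Kolmogorov widths, Christoffel function.

## 1. Introduction

Let the data be

$$y_{ni}=\theta_*(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$

with known design points in $[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2$. Let $\theta_{nm}$ be the least squares fit from an $m$-dimensional space $\Lambda_m$. Cox (1988) approximated the bias and variance of $\theta_{nm}$ for nested spaces and worked out two cases, both of which have trouble at the ends of the interval. Trigonometric regression has nearly constant variance, but its bias is of the best order only under periodic boundary conditions. Polynomial regression needs no such conditions, but with a uniform design its variance at an endpoint is $m$ times the average. Cox remarked that some trouble at the boundary seems always to appear. We ask how much of it is forced when the subspaces may be chosen freely, and whether nesting adds to the cost.

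We work with the limiting bias and variance. Assume that the design measures converge weakly to the uniform distribution and that $\Lambda_m$ consists of continuous functions. Let $\|\cdot\|$ be the $L_2$ norm, $\Pi_m$ the orthogonal projection onto $\Lambda_m$, and $\varphi_1,\dots,\varphi_m$ an orthonormal basis of $\Lambda_m$. For fixed $m$, as $n\to\infty$,

$$E\theta_{nm}\to\Pi_m\theta_*,\qquad n\sigma^{-2}\operatorname{Var}\theta_{nm}(x)\to V_m(x):=\sum_{\nu=1}^m\varphi_\nu(x)^2.$$

The average of $V_m$ is always $m$. Define the *variance inflation*

$$A:=\limsup_{m\to\infty}\,m^{-1}\sup_xV_m(x)\ge1.$$

For an integer $r\ge1$, give the Sobolev space $H^r$ the norm $\|\theta\|_{(r)}^2:=\|\theta\|^2+\|D^r\theta\|^2$, and put

$$b_r(m):=\sup\{\|\theta-\Pi_m\theta\|:\|\theta\|_{(r)}\le1\},\qquad \eta_r:=\liminf_{m\to\infty}\frac{b_r(m)^{-1/r}}{\pi m}.$$

By Kolmogorov (1936), the least possible value of $b_r(m)$ is asymptotic to $(\pi m)^{-r}$. Thus $0\le\eta_r\le1$, and we call $\eta_r$ the *efficiency* at smoothness $r$. The best spaces reach the same bias with about $\eta_rm$ dimensions. The ratio $A/\eta_r$ therefore compares the largest variance with the least average variance that the bias permits. For periodic functions the corresponding ratio can be 1, for all $r$ at once.

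On the interval the answer is different. Taking infima over sequences with $\eta_r>0$, we show that

$$2r-1-\log4\ \le\ \inf_{\text{nested}}\frac A{\eta_r}\ \le\ 2r\qquad\text{for every }r,\tag{1.2}$$

$$\inf_{\text{all}}\frac A{\eta_r}=2r-2\log r+O(1)\qquad\text{as }r\to\infty.\tag{1.3}$$

So the boundary costs a factor of about $2r$, and for large $r$ nesting has a further cost of its own. The lower bounds are stated in Section 2. The upper bounds come from the last two of the following examples, which are treated in Section 3. We write $A_0:=\limsup_m V_m(0)/m$.

**EXAMPLE 1.** A familiar remedy for boundary bias is to add a few polynomial terms to a trigonometric model; see Eubank and Speckman (1990). Let $r=2q+1$ and take the sequence $1,x,\dots,x^{2q},\cos\pi x,\cos2\pi x,\dots$. Then $\eta_r=1$ and

$$A_0=2\prod_{i=1}^q\Big(\frac{2i}{2i-1}\Big)^2.\tag{1.4}$$

This is asymptotic to $\pi r$, so for large $r$ the remedy misses the optimum in (1.2) by a factor of at least about $\pi/2$.

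**EXAMPLE 2.** Let $\varphi_1,\varphi_2,\dots$ be the orthonormal solutions of

$$\int_0^1D^r\varphi_\nu\,D^r\theta=\mu_\nu\int_0^1\varphi_\nu\theta\quad\text{for all }\theta\in H^r,\qquad \mu_1\le\mu_2\le\cdots,\tag{1.5}$$

and let $\Lambda_m$ be spanned by the first $m$. These are Kolmogorov's optimal spaces, the continuous version of the basis of Demmler and Reinsch (1975). They are nested, and

$$\eta_r=1,\qquad A=A_0=2r.\tag{1.6}$$

**EXAMPLE 3.** For each $m$, set the last few of $\varphi_1,\dots,\varphi_m$ in Example 2 equal to zero on short intervals at the two ends. The resulting spaces are not nested. With the lengths chosen as in Section 3, for all sufficiently large $r$,

$$\eta_r\ge4^{-1/r},\qquad A\le\frac{2r\cdot r^{-1/r}}{1-1/r},\qquad\text{and hence}\quad \frac A{\eta_r}\le2r-2\log r+5.\tag{1.7}$$

The quantity $\sup_xV_m(x)$ governs the stability of series regression; see Newey (1997), Cohen, Davenport and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov and Kato (2015). That literature bounds it from above for particular bases, by $Cm$ in the good cases, without determining the best $C$. On the side of the bias, Sande, Manni and Speleers (2019) show that splines of degree at least $r-1$ on equally spaced knots have $\eta_r=1$. Boundary effects for other smoothers are studied by Rice and Rosenblatt (1983) and Cheng, Fan and Marron (1997). Platte, Trefethen and Kuijlaars (2011) prove a conflict between stability and speed of convergence for analytic functions.

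The closest lower bounds are those of Low (1995) and Derumigny and Schmidt-Hieber (2023), which set pointwise bias against pointwise variance, or integrated bias against integrated variance. Here only the integrated bias is controlled, and it is set against the pointwise variance. We know of no earlier determination of the constant in that problem, or of an effect of nesting on it.

## 2. Statement of main results

Unless otherwise indicated, $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ with $r$ fixed, and the constants $c,C>0$ may depend on $r$.

**ASSUMPTION 1.** For each $m\ge1$, $\Lambda_m$ is an $m$-dimensional space of real continuous functions on $[0,1]$.

This is assumed throughout. When the functions are $k$ times continuously differentiable, the limiting variance of $D^k\theta_{nm}(x)$ is $\sigma^2/n$ times

$$V_{mk}(x):=\sum_{\nu=1}^m[D^k\varphi_\nu(x)]^2.$$

For trigonometric regression this is asymptotic to $\pi^{2k}m^{2k+1}/(2k+1)$. We use that value as the unit and put

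$$A_k:=\limsup_{m\to\infty}\frac{(2k+1)V_{mk}(0)}{\pi^{2k}m^{2k+1}},\qquad c_{rk}:=\prod_{l=1}^k\cot\frac{\pi l}{2r},\qquad c_{r0}:=1.$$

The next assumption refers to a given integer $k\ge0$ and is needed only for Lemma 2.1 and Theorem 2.2.

**ASSUMPTION 2.** (i) $\Lambda_m\subset\Lambda_{m+1}$ for all $m$.

(ii) $\Lambda_m\subset C^k[0,1]$ and $\sup_xV_{mk}(x)=O(m^{2k+1})$.

For $k=0$, part (ii) says only that $A<\infty$. Under part (i) a single orthonormal sequence $\{\varphi_\nu\}$ serves for all $m$, and we write $\hat\theta_\nu:=\int\theta\varphi_\nu$.

**LEMMA 2.1.** *If Assumption 2 holds, $k<r$ and $\eta_r>0$, then $D^k\Pi_m\theta\to D^k\theta$ uniformly for every $\theta\in H^r$.*

**PROOF.** For $m\le l\le2m$, Cauchy–Schwarz gives

$$|D^k(\Pi_l\theta-\Pi_m\theta)(x)|\le V_{lk}(x)^{1/2}\,b_r(m)\|\theta\|_{(r)}=O(m^{k+1/2-r})$$

uniformly in $x$. These bounds are summable over dyadic $m$, so $D^k\Pi_m\theta$ converges uniformly. The limit is $D^k\theta$ because $\Pi_m\theta\to\theta$ in $L_2$. □

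The following three theorems are proved in Section 4. The first locates the excess variance of a nested sequence at the endpoint itself.

**THEOREM 2.2.** *Let $0\le k<r$ and $\vartheta:=(2k+1)/(2r)$. Under Assumption 2,*

$$A_k\ \ge\ 2r\,c_{rk}^2\,\eta_r^{2k+1}\,\frac{\pi\vartheta}{\sin\pi\vartheta}\,\frac{(1-\vartheta)^{1+\vartheta}}{4^{\vartheta}}\ \ge\ \big[2r-(1+\log4)(2k+1)\big]\,c_{rk}^2\,\eta_r^{2k+1}.\tag{2.1}$$

Example 2 satisfies Assumption 2 for each $k<r$ and has

$$A_k=2r\,c_{rk}^2.\tag{2.2}$$

Thus (2.1) is sharp, for fixed $k$, up to a factor $1-O(1/r)$ as $r\to\infty$. The case $k=0$ and (1.6) give (1.2). We have not determined where in the interval (1.2) the infimum lies.

**THEOREM 2.3.** *For any sequence of spaces, nested or not, and any $r\ge1$,*

$$A\ge(2r-2\log r-19)\,\eta_r.$$

Together with (1.7), this gives (1.3). The last result concerns all orders of smoothness at once, which is the relevant case when $r$ is unknown. Put

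$$W(\xi):=\max\Big\{1,\ \sup_{r\ge1}(\eta_r/|\xi|)^{2r}\Big\},\qquad \Sigma:=\int_0^1\log W(\xi)\,d\xi.$$

**THEOREM 2.4.** *For any sequence of spaces, nested or not, with $A<\infty$,*

$$\frac2e\sum_{r=1}^\infty\eta_r\ \le\ \Sigma\ \le\ A+3\log A+7.\tag{2.3}$$

Since $\Sigma\ge2r\eta_r$ for each $r$, Example 2 shows that the coefficient of $A$ cannot be lowered. A consequence of (2.3) is that no sequence with bounded variance inflation has efficiencies even as large as a constant times $1/(r\log r)$ for all $r\ge2$. We do not prove a converse for general sequences $\{\eta_r\}$.

## 3. Applications to examples

Two functions on the half line are used in what follows. One is the reproducing kernel $R$ of $H^r(0,\infty)$ under the norm $\|\cdot\|_{(r)}$. The other is the function $g$ that describes the eigenfunctions (1.5) near an endpoint. Their properties are established in the Appendix. We also use Kolmogorov's result that $\omega_\nu:=\mu_\nu^{1/(2r)}$ satisfies $\omega_\nu/(\pi\nu)\to1$; see Pinkus (1985).

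**PROOF OF EXAMPLE 1.** Let $l:=m-2q-1$ be the number of nonconstant cosines in the model. If $p$ is a polynomial of degree at most $2q$ and $\nu\ge1$, integration by parts gives

$$\int_0^1p(x)\cos\pi\nu x\,dx=\sum_{i=1}^q\frac{(-1)^i}{(\pi\nu)^{2i}}\big[D^{2i-1}p(0)-(-1)^\nu D^{2i-1}p(1)\big].\tag{3.1}$$

The $2q$ boundary values on the right thus determine $p$ up to a constant. By counting dimensions, they can be prescribed arbitrarily.

Given $\theta\in H^r$, choose $p$ to match these boundary values of $\theta$. The $\nu$th cosine coefficient of $\theta-p$ is then $\pm(\pi\nu)^{-r}$ times the $\nu$th sine coefficient of $D^r\theta$. Hence $b_r(m)\le[\pi(l+1)]^{-r}$, and $\eta_r=1$.

By (3.1), $\Lambda_m$ is the orthogonal sum of three spaces. The first is spanned by $\cos\pi\nu x$, $0\le\nu\le l$, and contributes $2l+1$ to $V_m(0)$. The second is spanned by the $q$ series $\sum\nu^{-2i}\cos\pi\nu x$, $1\le i\le q$, taken over even $\nu>l$. The third is the same with odd $\nu>l$. Approximating sums by integrals, we find that each of the last two contributes $l\,v'G^{-1}v+o(l)$, where

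$$v_i=\frac1{2i-1},\qquad G_{ij}=\frac1{2i+2j-1},\qquad 1\le i,j\le q.$$

Now $-1-v'G^{-1}v$ is the Schur complement of $G$ in the matrix $\big(1/(2i+2j-1)\big)_{0\le i,j\le q}$. By Cauchy's determinant formula it equals $-\prod_{i=1}^q[2i/(2i-1)]^2$. This proves (1.4), and Wallis' formula gives the asymptotic value. □

**PROOF OF EXAMPLE 2.** We have $\|\theta\|_{(r)}^2=\sum(1+\mu_\nu)\hat\theta_\nu^2$. So $b_r(m)=(1+\mu_{m+1})^{-1/2}$ and $\eta_r=1$. Lemmas A.2(i) and A.3 show that $\sup_x|D^k\varphi_\nu(x)|=O(\nu^k)$ and, for $k<r$,

$$[D^k\varphi_\nu(0)]^2=(2r\,c_{rk}^2+o(1))(\pi\nu)^{2k}\qquad\text{as }\nu\to\infty.$$

This gives Assumption 2 and (2.2).

It remains to show that $A\le2r$. Put $y:=\pi m\min\{x,1-x\}$ and fix $Y$. Since $\max_{\nu\le m}|\omega_\nu-\pi\nu|=o(m)$ and $g$ is bounded and Lipschitz, Lemma A.3 gives

$$\frac1m\sum_{\nu\le\ell m}\varphi_\nu(x)^2=2r\int_0^\ell g(ty)^2\,dt+o(1),\tag{3.2}$$

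uniformly for $y\le Y$ and $0\le\ell\le1$. At $\ell=1$ the right side is at most $2r+o(1)$, by Lemma A.2(iii). For $y>Y$, the other assertion of Lemma A.2(iii) gives

$$V_m(x)\le2m+C\sum_{\nu\ge1}e^{-c\nu y/m}+O(1)\le(2+C/Y)m+O(1).$$

Let $m\to\infty$ and then $Y\to\infty$. □

**REMARK 3.1.** In Example 2 the limiting quantities remain accurate when $m$ grows with $n$. Let $\Delta_n$ be the supremum distance between the design distribution function and the uniform one. The design average of a function $f\in H^1$ differs from its integral by at most $\Delta_n\int|Df|$.

The inequality $\|D\theta\|\le C\|\theta\|^{1-1/r}\|\theta\|_{(r)}^{1/r}$ gives $\|Df\|\le Cm\|f\|$ on $\Lambda_m$. It also gives $\|D(\theta-\Pi_m\theta)\|\le Cm^{1-r}$ when $\|\theta\|_{(r)}\le1$. Hence the empirical Gram matrix is $I+O(m\Delta_n)$ in operator norm, and $\|E\theta_{nm}-\Pi_m\theta_*\|=O(m^{1-r}\Delta_n)$ on the unit ball of $H^r$. If $m\Delta_n\to0$, the actual variance function and worst case bias are therefore $1+o(1)$ times $\sigma^2V_m/n$ and $b_r(m)$. For equally spaced points this covers all $m=o(n)$.

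**PROOF OF EXAMPLE 3.** We keep the notation $\varphi_\nu$, $\hat\theta_\nu$ and $y$ from the last proof, and mark the other objects of Example 2 with a superscript $\circ$. Let $\ell_0:=r^{-1/r}$, so that

$$\max\{1/2,\ 1-r^{-1}\log r\}\le\ell_0\le1.$$

Define

$$\ell(y):=\min\{1,\ \ell_0(1+ry/16)\},\qquad \chi_\nu(x):=\min\{1,\ (m\ell(y)-\nu+1)_+\},$$

and let $\Lambda_m$ be spanned by the continuous functions $\chi_\nu\varphi_\nu$, $1\le\nu\le m$. In effect, only the first $m\ell(y)$ eigenfunctions are retained at $x$. Step 2 shows that the dimension is $m$ for large $m$; for the remaining $m$ any space may be used.

The functions are changed only on the set $\Omega:=\{x:y<y_1\}$, where $y_1:=16(r^{1/r}-1)/r$. As $r\to\infty$, $y_1$ is asymptotic to $16r^{-2}\log r$. We take $r$ large enough that $y_1\le1/(8r)$. Lemmas A.2(ii) and A.3 then give

$$\varphi_\nu(x)^2\le2r+o(1)\qquad\text{uniformly for }x\in\Omega,\ m/2\le\nu\le m.\tag{3.3}$$

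STEP 1. We show that, uniformly in $x$,

$$\sum_{\nu=1}^m\chi_\nu(x)^2\varphi_\nu(x)^2\le(2r\ell_0+o(1))m.\tag{3.4}$$

Suppose first that $y\le1/(8r)$. By (3.2) and Lemma A.2(ii), the left side divided by $m$ is at most $o(1)$ plus

$$2r\ell(y)\Big(1-\frac{r\ell(y)y}8\Big)\le2r\ell_0\Big(1+\frac{ry}{16}\Big)\Big(1-\frac{ry}{16}\Big)\le2r\ell_0.$$

Now suppose that $y\ge1/(8r)$ and, by symmetry, that $x\le1/2$. For $f\in H^r[0,L]$, $L\ge1$ and $t\le L/2$,

$$f(t)^2\le(1+C/L)\,R(t,t)\int_0^L\big[f^2+(D^rf)^2\big].\tag{3.5}$$

To see this, multiply $f$ by $\kappa(\cdot/L)$, where $0\le\kappa\le1$ is smooth, equals 1 on $[0,1/2]$ and vanishes near 1. The product extends by zero to $(0,\infty)$. The extra terms in its $r$th derivative carry a factor $1/L$, and the intermediate derivatives of $f$ are controlled by the integral in (3.5).

Apply (3.5) with $L:=(2r)^{1/(2r)}\omega_m$ and $f(t):=\theta(t/L)$, where $\theta\in\Lambda_m^\circ$ has norm 1. The integral is at most $L(1+1/(2r))$, and $Lx\ge y$ for large $m$. Lemma A.1 gives

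$$\frac{V_m^\circ(x)}m\le(1+o(1))\,\pi(2r)^{1/(2r)}\Big(1+\frac1{2r}\Big)\Big(\frac1{\sin(\pi/2r)}-\frac r{32}\Big).$$

Apart from the factor $1+o(1)$, the right side divided by $r$ tends to $2-\pi/32$ as $r\to\infty$. It is therefore less than $2r\ell_0$ for large $r$, which proves (3.4).

STEP 2. Put $S\theta:=\sum_{\nu\le m}(1-\chi_\nu)\hat\theta_\nu\varphi_\nu$, so that $\Lambda_m=\{f-Sf:f\in\Lambda_m^\circ\}$. Let $f\in\Lambda_m^\circ$ have norm 1. Then $f^2\le(2r+o(1))m$ by (1.6). The function $Sf$ vanishes off $\Omega$, and on $\Omega$, by (3.3),

$$(Sf)^2\le(2r(1-\ell_0)+o(1))m\le(2\log r+o(1))m.$$

Since $\Omega$ has length $2y_1/(\pi m)$,

$$\|f-Sf\|^2\ge1-2\int|f\,Sf|\ge1-\frac8\pi y_1(r\log r)^{1/2}-o(1).$$

For large $r$, and then large $m$, this exceeds $1-1/r$. Combining it with (3.4) and Cauchy–Schwarz gives the bound on $A$ in (1.7).

STEP 3. Let $\|\theta\|_{(r)}\le1$. For $x\in\Omega$, Cauchy–Schwarz and (3.3) give

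$$S\theta(x)^2\le\sum_{m\ell(y)<\nu\le m}\frac{\varphi_\nu(x)^2}{1+\mu_\nu}\le(1+o(1))\frac{2r}{2r-1}\,\frac{m\,\ell(y)^{1-2r}}{(\pi m)^{2r}}.$$

Also,

$$\int_0^{y_1}\ell(y)^{1-2r}\,dy\le\frac{16\,\ell_0^{1-2r}}{r(2r-2)}\le\frac{8r}{r-1}.$$

Integrating over both ends of the interval, we obtain for $r\ge4$ and large $m$

$$(\pi m)^{2r}\|S\theta\|^2\le(1+o(1))\,\frac2\pi\cdot\frac{2r}{2r-1}\cdot\frac{8r}{r-1}\le9.$$

Since $\Pi_m^\circ\theta-S\theta\in\Lambda_m$, it follows that $b_r(m)\le(4+o(1))(\pi m)^{-r}$. So $\eta_r\ge4^{-1/r}$. Finally, as $r\to\infty$,

$$\frac{2r(4/r)^{1/r}}{1-1/r}=2r-2\log r+2\log4+2+o(1),$$

and $2\log4+2<5$. □

## 4. Proof of main theorems

We use the following theorem of Kalyabin (2004). For $0\le k<r$ and $\vartheta=(2k+1)/(2r)$,

$$\sup_{0\ne u\in H^r(0,\infty)}\frac{[D^ku(0)]^2}{\|u\|^2+\|D^ru\|^2}=\frac{c_{rk}^2}{\sin\pi\vartheta}.\tag{4.1}$$

The case $k=0$, which is all that (1.2) requires, is contained in Lemma A.1. Norms of $u$ are taken over $(0,\infty)$.

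**PROOF OF THEOREM 2.2.** We may assume that $\eta:=\eta_r>0$. Put $j:=2k+1$ and $v_l:=V_{lk}(0)$, and let $\alpha:=\limsup_l v_l/l^j$, so that $A_k=j\pi^{-2k}\alpha$. Let $m\to\infty$ along a subsequence on which $v_m/m^j\to\alpha$.

The first task is to convert the integrated bias into a bias at the endpoint, and this is where nesting is used. Let $\|\theta\|_{(r)}\le1$. By Lemma 2.1,

$$D^k\theta(0)-D^k\Pi_m\theta(0)=\sum_{\nu>m}\hat\theta_\nu D^k\varphi_\nu(0).\tag{4.2}$$

Take weights $w_\nu:=(\nu/m)^\gamma$ with $\gamma:=r+j/2$, so that $j<\gamma<2r$. The tails $T_l:=\sum_{\nu>l}\hat\theta_\nu^2$ satisfy $T_l\le(1+o(1))(\pi\eta l)^{-2r}$, uniformly in $l\ge m$ and in $\theta$. Summation by parts gives

$$\sum_{\nu>m}w_\nu\hat\theta_\nu^2=w_{m+1}T_m+\sum_{l>m}(w_{l+1}-w_l)T_l\le(1+o(1))\frac{2r}{2r-\gamma}(\pi\eta m)^{-2r}.$$

Likewise $v_l\le(\alpha+o(1))l^j$ uniformly in $l\ge m$, while $v_m=(\alpha+o(1))m^j$. Hence

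$$\sum_{\nu>m}\frac{[D^k\varphi_\nu(0)]^2}{w_\nu}=\sum_{l>m}\Big(\frac1{w_l}-\frac1{w_{l+1}}\Big)(v_l-v_m)\le(\alpha+o(1))\frac j{\gamma-j}\,m^j.$$

The product of the two constants is

$$K:=\frac{2rj}{(r-j/2)^2}=\frac{4\vartheta}{(1-\vartheta)^2}.$$

Apply Cauchy–Schwarz to (4.2), and note that $|D^k\Pi_m\theta(0)|\le v_m^{1/2}\|\theta\|$. With $L:=\pi\eta m$, we get for every $\theta\in H^r$

$$|D^k\theta(0)|\le(\alpha+o(1))^{1/2}m^{j/2}\big[\|\theta\|+K^{1/2}L^{-r}\|\theta\|_{(r)}\big].\tag{4.3}$$

Now let $u\in H^r(0,\infty)$ and $\theta(x):=u(Lx)$. Then

$$\|\theta\|\le L^{-1/2}\|u\|,\qquad L^{-r}\|\theta\|_{(r)}\le L^{-1/2}(\|D^ru\|+o(1)).\tag{4.4}$$

Letting $m\to\infty$ in (4.3) and using $(s+t)^2\le s^2/(1-\vartheta)+t^2/\vartheta$, we obtain

$$[D^ku(0)]^2\le\frac{\alpha}{(\pi\eta)^j(1-\vartheta)}\Big[\|u\|^2+\frac4{1-\vartheta}\|D^ru\|^2\Big].$$

Replace $u$ by $u(\lambda\,\cdot)$, where $\lambda^{2r}=(1-\vartheta)/4$, and compare with (4.1). The result is

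$$\frac{c_{rk}^2}{\sin\pi\vartheta}\le\frac{\alpha}{(\pi\eta)^j(1-\vartheta)}\Big(\frac4{1-\vartheta}\Big)^{\vartheta}.$$

As $j=2r\vartheta$, this is the first inequality in (2.1). For the second, use $\sin\pi\vartheta\le\pi\vartheta$ and

$$(1-\vartheta)\Big(\frac4{1-\vartheta}\Big)^{-\vartheta}\ge1-\vartheta-\vartheta(1-\vartheta)\log\frac4{1-\vartheta}\ge1-(1+\log4)\vartheta.$$

The last step holds because $s\log(4/s)$ increases on $(0,1]$. □

**PROOF OF THEOREM 2.3.** Assume that $A<\infty$ and $\eta:=\eta_r>0$. Without nesting (4.2) is unavailable, so we average over a short interval instead.

Let $u\in H^r(0,\infty)$, $L:=\pi\eta m$ and $\theta(x):=u(Lx)$. Averaging $\theta=\Pi_m\theta+(\theta-\Pi_m\theta)$ over $[0,\delta/L]$ gives

$$\min_{[0,\delta]}u\le\sup_xV_m(x)^{1/2}\,\|\theta\|+(L/\delta)^{1/2}\,b_r(m)\|\theta\|_{(r)}.$$

By (4.4), the limit as $m\to\infty$ is

$$\min_{[0,\delta]}u\le\Big(\frac A{\pi\eta}\Big)^{1/2}\|u\|+\delta^{-1/2}\|D^ru\|.\tag{4.5}$$

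Take $\delta:=r^{-2}$ and $u(t):=h(\lambda t)$, where $\lambda:=r^{-1/r}\in[1/2,1]$ and $h$ is the function in Lemma A.1. The number $a=1/\sin(\pi/2r)$ lies in $[2r/\pi,r]$, and that lemma gives

$$\min_{[0,\delta]}u\ge a-2,\qquad\|u\|^2\le\frac a\lambda,\qquad\|D^ru\|^2=\frac{\lambda^{2r-1}a}{2r}\le r^{-2}.$$

If $a<3$, then $2r<3\pi$ and there is nothing to prove. Otherwise (4.5) yields

$$\frac A\eta\ge\pi\lambda\frac{(a-3)^2}a\ge\lambda(2r-6\pi)\ge2r-2\log r-6\pi.\qquad\square$$

**PROOF OF THEOREM 2.4.** The argument is a quantitative form of the logarithmic integral method for quasianalytic classes, for which see Koosis (1988). The same mechanism underlies the sensitivity integral of Bode (1945).

If $0<\xi\le\eta_r/e$, then $\log W(\xi)\ge2r$. So $\log W(\xi)$ is at least twice the number of such $r$. Integration gives the first inequality in (2.3).

For the second, rescale by $t=\pi mx$, preserving $L_2$ norms, and regard the rescaled $\Lambda_m$ as a subspace of $L_2(0,\infty)$. Let $P_m$ be the projection onto it. Its unit vectors have supremum norm at most $(A/\pi+o(1))^{1/2}$. Put

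$$z:=2A^2,\qquad u(t):=(2z)^{1/2}e^{-zt},\qquad v_m:=1_{[0,\pi m]}u-P_mu.$$

Then $\|u\|=1$ and $(\int u)^2=2/z$, so $\|P_mu\|^2\le1/(\pi A)+o(1)$. Along a subsequence, $v_m$ converges weakly to some $v\in L_2(0,\infty)$, and

$$\zeta:=\int vu=\lim\int v_mu=\lim\|v_m\|^2\ge1-\frac1{\pi A},\qquad\|v\|^2\le\zeta.$$

Because $v_m$ is supported in $[0,\pi m]$ and orthogonal to the rescaled $\Lambda_m$, every Schwartz function $f$ on $\mathbb R$ satisfies

$$\Big|\int v_mf\Big|\le\|v_m\|\,b_r(m)\big[\|f\|^2+(\pi m)^{2r}\|D^rf\|^2\big]^{1/2}.$$

Hence $\eta_r^r|\int vf|\le\zeta^{1/2}\|D^rf\|$ for every $r$.

Let $\tilde u$ and $\tilde v$ be the Laplace transforms of $u$ and $v$, and put $F:=\tilde v/\tilde u$. The measure

$$d\rho:=\frac{|\tilde u(i\xi)|^2}{2\pi}\,d\xi=\frac{z\,d\xi}{\pi(z^2+\xi^2)}$$

is the Poisson measure of the right half plane at $z$. By Plancherel's theorem and duality,

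$$\int|F(i\xi)|^2\,d\rho\le\zeta,\qquad\int|F(i\xi)|^2(\eta_r/|\xi|)^{2r}\,d\rho\le\zeta\quad(r\ge1).\tag{4.6}$$

Moreover $\tilde v$ belongs to the Hardy space of the half plane, $\tilde u$ is outer, and $F(z)=\zeta$. Therefore

$$\log\zeta\le\int\log|F(i\xi)|\,d\rho.\tag{4.7}$$

Set $\lambda:=1+1/A$ and $W_*(\xi):=1+A^{-3}[W(\lambda\xi)-1]$. Since

$$W(\lambda\xi)-1\le\sum_{r\ge1}\lambda^{-2r}(\eta_r/|\xi|)^{2r}\qquad\text{and}\qquad\sum_{r\ge1}\lambda^{-2r}\le A/2,$$

(4.6) gives $\int|F|^2W_*\,d\rho\le\zeta(1+1/(2A^2))$. Jensen's inequality and (4.7) now show that

$$\int\log W_*\,d\rho\le\frac1{2A^2}-\log\zeta\le\frac1{2A^2}+\frac1{\pi A}+\frac1{\pi^2A^2}\le\frac{A+2}{\pi A^2}.$$

We have $W_*\ge1$ and $W_*(\xi)\ge A^{-3}W(\lambda\xi)$. Also $W=1$ outside $[-1,1]$, and on $[-1,1]$ the density of $\rho$ is at least $z/[\pi(z^2+1)]$. Thus

$$\frac\Sigma\lambda-3\log A\le(A+2)\Big(1+\frac1{4A^4}\Big)\le A+3.$$

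Multiply by $\lambda$ and use $1+\log A\le A$ to obtain (2.3). □

## APPENDIX

This appendix proves the facts about $R$, $g$ and the eigenfunctions that were used above. For distinct $z_0,\dots,z_s$, write

$$[z_0,\dots,z_s]f:=\sum_j\frac{f(z_j)}{\prod_{i\ne j}(z_j-z_i)}$$

for the divided difference. It annihilates $z^l$ for $0\le l<s$. It sends $z^{s+l}$ to $H_l$, the sum of all monomials of degree $l$ in the nodes. When the nodes lie on the unit circle, $|H_l|\le(s+1)^l$.

**LEMMA A.1.** *Let $h:=R(\cdot,0)$ and $a:=1/\sin(\pi/2r)$. Then*

$$h(0)=\|h\|_{(r)}^2=a,\qquad\|D^rh\|^2=\frac a{2r},\qquad|h(t)-a|\le r(e^{rt}-1).$$

*If $r\ge2$, then $R(t,t)\le a-r/32$ for all $t\ge1/(8r)$.*

**PROOF.** Let $q_j:=ie^{i\pi(2j-1)/(2r)}$, $1\le j\le r$. These are the roots of $q^{2r}=-(-1)^r$ in the left half plane, and their sum is $-a$. Consider the real, exponentially decaying function

$$h_*(t):=-[q_1,\dots,q_r](q^re^{qt}).$$

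It satisfies $h_*+(-1)^rD^{2r}h_*=0$ and $D^lh_*(0)=-H_{l+1}$. Reducing powers by the equation for the $q_j$ shows that $D^lh_*(0)=0$ for $r\le l\le2r-2$ and that $D^{2r-1}h_*(0)=(-1)^r$. Integration by parts then gives

$$\int_0^\infty(h_*u+D^rh_*\,D^ru)=u(0)\qquad\text{for all }u\in H^r(0,\infty).$$

So $h_*=h$, and $\|h\|_{(r)}^2=h(0)=-H_1=a$. The bound on $|h-a|$ follows from the Taylor series and $|H_l|\le r^l$.

Among functions with value $a$ at 0, $h$ has the least norm. Hence $\lambda^{-1}\|h\|^2+\lambda^{2r-1}\|D^rh\|^2$ is least at $\lambda=1$, which gives $\|D^rh\|^2=a/(2r)$.

The last assertion comes from a form of the Krein–Sobolev identity for resolvent kernels; see Kailath (1969). Let $r\ge2$, $t>0$ and $u:=R(\cdot,t)$. This function solves $u+(-1)^rD^{2r}u=\delta_t$ and decays exponentially, so $u\in H^{2r-1}$ and $Du\in H^r$. The reproducing property, applied to $Du$, gives

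$$Du(t)=\int_0^\infty(u\,Du+D^ru\,D^{r+1}u)=-\tfrac12\big[u(0)^2+D^ru(0)^2\big]\le-\tfrac12h(t)^2.$$

Since $r\ge2$, the map $t\mapsto R(\cdot,t)$ is continuously differentiable into $H^r$, and the derivative of $R(t,t)$ is $2Du(t)$. Therefore $R(t,t)\le a-\int_0^th^2$. On $[0,1/(8r)]$ we have $h\ge2r/\pi-r(e^{1/8}-1)\ge r/2$, and the claim follows. □

Now let $p_j:=ie^{i\pi j/r}$, $0\le j\le r$. These are the roots of $p^{2r}=(-1)^r$ in the closed left half plane. Define

$$g(t):=[p_0,\dots,p_r](p^re^{pt})=:\sum_{j=0}^r\gamma_je^{p_jt}.$$

This function is real, and all its derivatives are bounded on $[0,\infty)$.

**LEMMA A.2.** (i) *$D^lg(0)=(-1)^lc_{rl}$ for $0\le l<r$, and $D^lg(0)=0$ for $r\le l<2r$.*

(ii) *If $r\ge2$, then $g(t)^2\le1-rt/4$ for $0\le t\le1/(8r)$.*

(iii) *For all $y,t\ge0$, $\int_0^yg^2\le y$ and $2rg(t)^2\le2+Ce^{-ct}$.*

**PROOF.** We have $D^lg(0)=H_l$. The nodes form a geometric progression with ratio $w:=e^{i\pi/r}$, and $w^r=-1$. The Gaussian binomial formula gives, for $l<2r$,

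$$H_l=i^l\prod_{s=1}^l\frac{1-w^{r+s}}{1-w^s}=(-1)^l\prod_{s=1}^l\cot\frac{\pi s}{2r}.$$

The factor with $s=r$ vanishes, so (i) follows.

Under the hypotheses of (ii), the Taylor series gives

$$|g(t)-1+t\cot(\pi/2r)|\le e^{(r+1)t}-1-(r+1)t\le\tfrac34(r+1)^2t^2\le rt/4.$$

As $r/2\le\cot(\pi/2r)\le r$, this implies $0\le g(t)\le1-rt/4$.

For (iii), the Laplace transform of $g$ is

$$\frac{p^r}{\prod_{j=0}^r(p-p_j)}=T(p)\,\frac p{p^2+1},\qquad T(p):=\frac{p^{r-1}}{\prod_{j=1}^{r-1}(p-p_j)}.$$

Thus $g$ is the response of the stable causal filter $T$ to the input $\cos t$, $t\ge0$. Moreover,

$$|T(i\xi)|^2=\frac{\xi^{2r-2}}{1+\xi^2+\dots+\xi^{2r-2}}\le1.$$

Cutting off the input at $y$ does not change the response on $[0,y]$. So Plancherel's theorem gives $\int_0^yg^2\le\int_0^y\cos^2\le y$. Finally, $g$ is the sum of exponentially decaying terms and a sinusoid of amplitude $|T(i)|=r^{-1/2}$. □

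The problem (1.5) is invariant under reflection about $1/2$, so we choose each $\varphi_\nu$ to be even or odd about that point. The first $r$ eigenfunctions are polynomials with eigenvalue 0. For $r=2$, the first assertion below is Rayleigh's (1894) identity for a free bar.

**LEMMA A.3.** *For $\nu>r$, $\varphi_\nu(0)^2=2r$. For each fixed $k\ge0$, as $\nu\to\infty$,*

$$\omega_\nu^{-k}D^k\varphi_\nu(x)=\varphi_\nu(0)\,(D^kg)(\omega_\nu x)+O(e^{-c\nu})\qquad\text{uniformly for }0\le x\le1/2.$$

**PROOF.** We drop the index $\nu$. By (1.5), $(-1)^rD^{2r}\varphi=\omega^{2r}\varphi$, and $D^l\varphi$ vanishes at both endpoints for $r\le l<2r$. Put $\theta:=(x-1/2)D\varphi$ in (1.5). The left side is $(r-1/2)\mu$, and the right side is $\mu[\varphi(0)^2-1]/2$. This proves the first assertion.

By the differential equation and the symmetry of $\varphi$,

$$\varphi(x)=\sum_{j=0}^rd_je^{p_j\omega x}\pm\sum_{j=1}^{r-1}d_je^{p_j\omega(1-x)}$$

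for some coefficients $d_j$. On $[0,1/2]$, the second sum and its derivatives with respect to $\omega x$ are $O(e^{-c\omega}\max|d_j|)$. Up to errors of that size, the conditions at 0 read

$$\sum_jd_jp_j^l=0\quad(r\le l<2r),\qquad\sum_jd_jp_j^{2r}=(-1)^r\varphi(0).$$

This is a nonsingular Vandermonde system whose matrix does not depend on $\omega$. By Lemma A.2(i), its exact solution is $d_j=\varphi(0)\gamma_j$. Hence $d_j=\varphi(0)\gamma_j+O(e^{-c\omega})$, and the second assertion follows. □
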